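# Parameterized Safety of Acyclic Data-Aware BPMN with Unboundedly Many Anonymous Cases: A Dichotomy without Locality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calvanese, Ghilardi, Gianola, Montali and Rivkin proved safety decidable for data-aware BPMN processes with an acyclic catalog and unboundedly many cases that do not use their identifiers. Their theorem needs locality conditions, designed to exclude joins over the repository. We remove these conditions. In the same setting, let guards and properties use repository atoms positively, with arbitrary joins. Then safety is decidable if (i) no insertion or conditional update reads the repository in its precondition, or (ii) no conditional update has parameters and no repository relation has a proper key. The earlier class satisfies both conditions. For catalogs of bounded depth, the two problems are EXPTIME-complete and EXPSPACE-complete, respectively. For arbitrary acyclic catalogs they are one exponential harder. Admitting any one violation of (i) together with any one violation of (ii) gives undecidability. We also extend decidability to relations in which each case stores tuples under its own identifier, provided that these relations are accessed locally.

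## 1 Introduction

Verification of processes that operate over a database has to cope with unbounded data. Data-aware BPMN (DAB) [1] has three sources of unboundedness: a read-only *catalog* of unknown content, a read-write *repository*, and the number of running *cases*. The strongest multi-case result of [1], its Theorem 5, shows that backward reachability decides safety when the catalog is acyclic, cases do not use their identifiers, and all of the following hold:

- insertion has multiset semantics;
- the preconditions of insertions and conditional updates do not read the repository;
- conditional updates have no parameters;
- a rule that reads the repository retrieves one tuple, does not compare it with the case variables, and overwrites all of them;
- the property is *separated*, that is, it makes no such comparisons either.

The last two conditions express *locality*, which comes from the theory of artifact systems [2,3,4]. The known alternative, the tree-like systems of [2], allows comparisons but gives each read-write relation a single data attribute. The later framework of relational action bases [5] inherits its decidable classes from [2].

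We show that locality can be dropped from the multi-case theorem, and we determine which of the first three conditions can be dropped with it. Keeping acyclicity, anonymous cases and positive repository atoms, we obtain a dichotomy over the sixteen resulting classes, with tight complexity bounds for catalogs of bounded depth (Theorem 1). The termination argument of [1] gives no elementary bound. We then admit case identifiers in locally accessed relations (Theorem 2). This covers the running example of [1], which is treated there only for boundedly many cases. Finally, none of our standing hypotheses can simply be removed (Theorem 3). Our algorithms work by forward saturation, since backward reachability may diverge on the new classes.

The starting point is the *copycat* principle: an anonymous process can be duplicated at will [6,7]. The closest use of this setting with infinite data that we know is by Abdulla et al. [8]. They prove PSPACE-completeness for identical machines sharing finitely many registers, and undecidability when fresh values are available. Here the shared memory is an unbounded relational store with bulk updates, and the principle holds even in our undecidable classes. The work lies in finding when the possible repository contents can be computed. We handle the catalog by amalgamation, following [9]. One of our algorithms tracks small sets of tuples, as view abstraction does [10], and we prove that this is exact. The lower bounds adapt standard encodings for Datalog [11], temporal Datalog [12] and program schemes [13]. Proofs are in the appendices.

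## 2 Data-Aware BPMN

We recall the model of [1], in the rule-based form given by the translation in its appendix.

### 2.1 The Data Schema

A *catalog* is a finite many-sorted signature Σ of constants and unary function symbols. A sort is an *id sort*, an *infinite value sort*, or an *enumerated sort* whose elements are listed as constants. Function symbols have id sorts as sources, and represent attributes and foreign keys. Every sort has a constant `undef`.

A *model* is a Σ-structure in which distinct constants denote distinct elements, enumerated sorts contain only their constants, and f(x) = `undef` holds exactly when x = `undef`. A *catalog instance* is a model whose id sorts are finite and whose infinite value sorts are infinite. The catalog is *acyclic* if its function symbols form an acyclic graph on the sorts. Its *depth* is then the length of a longest path.

The *repository* is a finite set of typed relation symbols. A *fact* is a relation symbol applied to a tuple of elements. A *repository instance* is a finite multiset of facts, and its *support* is the underlying set.

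A relation may have a *key*, which is a set of its attributes. Two facts of a keyed relation *clash* if they agree on the key. A key is *proper* if it omits some attribute. Thus no key means multiset semantics, and a key that is not proper means ordinary set semantics.

### 2.2 Tasks and Their Impact on Data

A *guard* is a formula built with ∧ and ∨ from Σ-literals and repository atoms. It is *repo-free* if it has no repository atom. Negated repository atoms are excluded, as they are in [1, Theorem 5].

A case has a tuple x of variables. It comprises the case variables, the lifecycle states of the process blocks, and the bindings held by running non-atomic tasks. A value of x is a *local state*. The process schema translates into polynomially many *rules*

  γ(x,y) ⇒ x := t(x,y); op.

Here γ is a guard, the values of y are chosen nondeterministically, and t is a tuple of terms. The operation op is one of the following.

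- **skip.**
- **delete a**, where the atom a is a conjunct of γ. One copy of a is removed.
- **insert a.** All facts that clash with a are removed, and then a is added.
- **update g.** Every fact b of one relation is replaced by g(b). The map g is a nested conditional whose tests are quantifier-free Σ-formulae and whose leaves are atoms of that relation. Tests and leaves may use the components of b, constants, and *parameters* taken from x and y.

As in [1], keys are enforced at insertion only. Insertions and updates are called *writes*. A DAB is *case-identifier-agnostic*, or *agnostic*, if the case identifier **self** occurs in no rule, including the rules for gateways.

### 2.3 Execution Semantics

Fix a model. A *snapshot* consists of a repository instance and finitely many cases, each with a local state. Initially there are no cases and no facts. A step either creates a case in the initial local state s₀, which is a tuple of constants, or lets one case fire a rule atomically.

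## 3 Parameterized Verification of Safety Properties

### 3.1 The Verification Problem

A *property* is a formula ∃y Φ(x¹,…,xⁿ,y), where Φ is a guard and the xⁱ are copies of x. A snapshot satisfies it if the local states of some n distinct cases do. The DAB is *safe* if no such snapshot is reachable over any catalog instance. For agnostic DABs, properties need not mention **self**. Identifiers can then be assigned arbitrarily, so they can be replaced by existential variables with distinct defined values.

**Definition 1.** We distinguish four *features*:

- **RI** (reading insertion): an insertion whose guard is not repo-free;
- **RU** (reading update): an update whose guard is not repo-free;
- **PK** (proper key): a relation with a proper key;
- **PU** (parametric update): an update with parameters.

DAB(X) is the class of acyclic agnostic DABs that use only features from the set X. Members of DAB(PK,PU) are *blind*, and members of DAB(RI,RU) are *uniform*.

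None of these classes restricts rules with a skip or delete operation, assignments to variables, or properties. The class of [1, Theorem 5] is properly contained in the smallest one, DAB(∅).

**Example 1.** Consider a hiring process with relations *Application*(job, user, score, status) and *Offer*(job, user), where (job, user) is a key of *Application*. Each case stores a job in a variable and inserts applications for it. It marks the eligible ones by an update that takes the job as a parameter. It then uses a join with *Offer* to find applicants who already hold another offer, and issues its own offer in a separate task. We ask whether two cases can select the same winner. The key, the parameter, the join and the property all fall outside [1, Theorem 5], but the process is blind.

### 3.2 Decoupling the Cases from the Repository

Any run can be replayed by new cases, because leftover facts never disable a guard and no rule changes the local state of another case. Hence any number of cases can be prepared in any reachable local states. They can afterwards perform their writes in any order that the guards permit. Safety therefore reduces to one question: which small sets of facts can be produced together by writers in given local states?

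In a blind DAB, k facts present after a write descend from at most k facts present before it, and the write itself needs no fact. It suffices to track sets of bounded size. In a uniform DAB, whenever a fact can be produced, all facts of the same isomorphism type can be produced alongside it. It suffices to track sets of types.

### 3.3 Decidability and Complexity Results

**Theorem 1.** *Let X ⊆ {RI, RU, PK, PU}, and fix d ≥ 0. Consider safety of DAB(X) for arbitrary properties.*

*(a) If X ⊆ {PK, PU}, the problem is 2EXPTIME-complete. For catalogs of depth at most d it is EXPTIME-complete.*

*(b) If ∅ ≠ X ⊆ {RI, RU}, the problem is in 2EXPSPACE, and is 2EXPSPACE-complete if RI ∈ X. For catalogs of depth at most d it is EXPSPACE-complete.*

*(c) For every other X the problem is undecidable, even with no catalog relations.*

At bounded depth, locality does not even lower the complexity.

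**Corollary 1.** *For catalogs of depth at most d, safety of the DABs of [1, Theorem 5] for separated properties is EXPTIME-complete.*

Theorem 1 cannot be stated as termination of the backward procedure of [1]. Take the rules x = `undef` ⇒ x := a and E(x,y) ⇒ x := y, with the property x = b, for distinct defined constants a and b. This DAB is in DAB(∅), and it is safe because E stays empty. The preimages of the property describe ever longer E-paths from x to b, and never stabilize.

### 3.4 Results with Case Identifiers

A natural use of **self** is to tag the tuples that belong to a case.

**Definition 2.** In a *DAB with owned relations*, every repository relation is *shared* or *owned*. An owned relation has no key, and its first attribute is a case identifier. Identifiers occur nowhere else. A rule that mentions an owned relation R has one of the following forms, where γ mentions only shared relations:

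- **(O1)** γ(x,y) ⇒ x := t(x,y); insert R(**self**, u(x,y)).
- **(O2)** γ(x,y) ⇒ x := t(x,y); replace every R(**self**, v) by R(**self**, g(v)), where g has no parameters.
- **(O3)** γ(x,y) ∧ R(**self**, v) ∧ ξ(v,z) ⇒ x := t; skip or delete R(**self**, v). Here x, y, v, z are disjoint, ξ is repo-free, and each component of t of non-enumerated sort is a term over v, z.

The other rules, with the shared relations, form the *shared part*. Properties may also contain atoms R(**self**ⁱ, u), where i is one of their n cases.

**Theorem 2.** *Safety is decidable, for arbitrary properties and unboundedly many cases, for acyclic DABs with owned relations whose shared part is blind or uniform.*

**Example 2.** In the hiring process of [1], the relation *Application* is owned. The specifications `EvalApp`, `MarkE` and `SelWinner` have the forms (O1), (O2) and (O3). Here the variable **tPassed**, which holds only finitely many constants, counts as enumerated. Theorem 2 therefore applies with no bound on the number of cases.

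The last result shows that the standing hypotheses are needed.

**Theorem 3.** *Safety of DAB(∅) becomes undecidable after any one of these changes: (i) cyclic catalogs are allowed; (ii) **self** may be used freely; (iii) runs are restricted to one case. Safety of DAB(RI) becomes undecidable if guards may negate repository atoms.*

## 4 Conclusion

For acyclic agnostic DABs with unboundedly many cases and positive repository atoms, joins alone do not cause undecidability. It arises when writes that depend on the repository are combined with proper keys or parametric updates. By Theorem 3(iii), the situation for boundedly many cases is different.

We leave open the exact complexity of DAB(RU) over catalogs of unbounded depth, and that of the problem in Theorem 2. The algorithms have not been implemented.

## A Preliminaries

Let Σ be acyclic, and let N be the size of the input. Let k ≤ N bound the number of repository atoms in each guard and in the property. Let τ be the largest number of terms built on one variable. Then τ ≤ 2^N, and τ ≤ (N+1)^d at depth d. We write K for any bound of the form 2^{poly(Nτ)}. So K is exponential in N at bounded depth, and doubly exponential in general.

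We use Fraïssé's theorem [14, Theorem 7.1.2]. Consider a nonempty class of finitely generated structures, countable up to isomorphism, that is closed under finitely generated substructures and has joint embedding and amalgamation. Then its members are, up to isomorphism, the finitely generated substructures of some countable structure U, and every isomorphism between such substructures of U extends to an automorphism of U.

By acyclicity, finitely generated models are finite. Let D be a model generated by the constants. Consider the finite models in which the constants generate a copy of D. This class is closed under substructures. Two members can be amalgamated over a common substructure by taking their union, disjoint outside that substructure. The union is a model, because functions are unary and the common part contains all constants. Amalgamation over D gives joint embedding. Let U_D be the resulting structure. It is a model, since the conditions defining models are universal.

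**Lemma 1.** *The property is reachable over some catalog instance if and only if it is reachable over some U_D.*

*Proof.* A run, its chosen values and the witnesses for the property involve finitely many elements. These generate a finite model. All conditions evaluated on them are quantifier-free, so the run is valid in every model that contains this finite one. Every finite model embeds into some U_D. It also extends to a catalog instance, by adding elements to the infinite value sorts. ∎

Fix U = U_D. The *type* of a tuple records its sorts and the equalities between terms over the tuple and the constants. Two tuples have the same type exactly when an automorphism maps one to the other. The type tp(a) of a fact also records its relation symbol. For a set F of facts, tp(F) = {tp(a) : a ∈ F}.

The type of an m-tuple is a partition of at most (m+N)τ terms. A partition occurs in U exactly when it is a sort-respecting congruence whose quotient is a model in which the constants generate a copy of D. Hence the choices of D, and the types of tuples of polynomial length, can be listed in time K.

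A set is *invariant* if it is closed under automorphisms. An invariant set of local states, or of sets of at most k facts, is stored as a list of types of the corresponding tuples. An existential condition on polynomially many elements, built from literals and membership in such sets, can be evaluated in time K by listing types.

## B The Decoupling Lemma

A *move* (s,B,w,s′) is an instance of a rule. Here s is the old local state, B is a set of at most k facts that makes the guard true, w is the instantiated operation, and s′ is the new local state. Guards are positive in the repository. So the steps available to a case in state s are exactly the moves from s whose set B lies in the support.

A write w acts on supports. An update g gives w(F) = g(F), where g fixes the facts of other relations. An insertion of a gives

  w(F) = {a} ∪ {b ∈ F : b does not clash with a}.

Both maps are monotone.

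Let L be a set of local states. An *L-script* is a sequence of write moves (s_j,B_j,w_j,s′_j), for j = 1,…,m, such that s_j ∈ L and B_j ⊆ F_{j−1}, where F₀ = ∅ and F_j = w_j(F_{j−1}). Its *result* is F_m. Let 𝓕(L) be the family of subsets of results of L-scripts, and let 𝓕_k(L) consist of its members of size at most k. Appending a move to a script, and using monotonicity, gives:

> (†) If F ∈ 𝓕(L) and (s,B,w,s′) is a write move with s ∈ L and B ⊆ F, then w(F) ∈ 𝓕(L).

Define L₀ = {s₀} and

  L_{i+1} = L_i ∪ {s′ : (s,B,w,s′) is a move, s ∈ L_i, B ∈ 𝓕_k(L_i)}.  (1)

Let L_∞ be the union of the L_i. Since scripts are finite, L_∞ is closed under (1).

**Lemma 2.** *Let s₁,…,s_n be local states, possibly with repetitions, and let F be a set of facts. The following are equivalent:*

1. *some reachable snapshot has distinct cases in states s₁,…,s_n and a support containing F;*
2. *all the s_i are in L_∞, and F ∈ 𝓕(L_∞).*

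*Proof.* (1 ⇒ 2) We show by induction on a run that all local states lie in L_∞ and that the support lies in 𝓕(L_∞). This holds initially and is preserved by case creation. If a move (s,B,w,s′) fires, then B ∈ 𝓕_k(L_∞), so s′ ∈ L_∞. A skip or a deletion does not enlarge the support. A write is covered by (†).

(2 ⇒ 1) Any run from the initial snapshot can be replayed from an arbitrary snapshot, using new cases. Indeed, the repository of the replay always includes that of the original run as a multiset. Each of the four operations preserves this inclusion, and the inclusion keeps the guards true. The cases present before the replay keep their local states.

Let L be the set of local states that occur in reachable snapshots. By successive replays, any finite multiset over L occurs in a single reachable snapshot.

We claim that statement 1 holds whenever all s_i ∈ L and F ∈ 𝓕(L). Take an L-script whose result contains F. Reach a snapshot with distinct cases in states s₁,…,s_n, and with one further case in the source state of each move of the script. Let the further cases execute their moves in order. By monotonicity, the support after j moves contains F_j. So every move is enabled, and the final support contains F. This proves the claim.

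It remains to show that L_∞ ⊆ L. Clearly L₀ ⊆ L. Suppose L_i ⊆ L, and take a move as in (1). By the claim, s and B occur together in a reachable snapshot. The move can fire there, so s′ ∈ L. ∎

## C Upper Bounds

**Lemma 3.** *For a blind DAB, 𝓕_k(L) is the least family 𝓖 that contains ∅ and is closed under the following step. If F ∈ 𝓖, (s,∅,w,s′) is a write move with s ∈ L, and F′ ⊆ w(F) has size at most k, then F′ ∈ 𝓖.*

*Proof.* The inclusion 𝓖 ⊆ 𝓕_k(L) follows from (†). For the converse we use induction on the length m of a script. The case m = 0 is trivial.

Let F′ ⊆ w_m(F_{m−1}) have size at most k. There is F ⊆ F_{m−1} with |F| ≤ k and F′ ⊆ w_m(F). For an insertion of a, take F = F′ ∖ {a}. For an update, take one preimage of each fact of F′. By induction F ∈ 𝓖. The guard of the last move is repo-free, so its set B_m can be replaced by ∅. Hence F′ ∈ 𝓖. ∎

Now let the DAB be uniform and let L be invariant. An update without parameters commutes with automorphisms, so it acts on types. Define a graph G(L) whose nodes are the sets of fact types. Each write move (s,B,w,s′) with s ∈ L and tp(B) ⊆ T gives an edge from T. The edge leads to T ∪ {tp(a)} if w inserts a, and to g(T) if w is the update g.

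**Lemma 4.** *For a uniform DAB and an invariant L, a finite set F lies in 𝓕(L) if and only if tp(F) ⊆ T for some T reachable from ∅ in G(L).*

*Proof.* There are no proper keys, so inserting a maps F to F ∪ {a}. Therefore the sets tp(F_j) of a script form a path in G(L). This gives one direction.

For the other, we show by induction on a path from ∅ that *every* finite set whose types lie in the last node belongs to 𝓕(L). This is trivial for the empty path. Suppose it holds for T. Consider an edge from T given by a move μ = (s,B,w,s′), and a finite F whose types lie in its target.

Suppose w is the update g. Each fact of F has the form π(g(b)) = g(π(b)), with π an automorphism and tp(b) ∈ T. So F ⊆ g(F′) for a finite F′ with tp(F′) ⊆ T. By induction F′ ∪ B ∈ 𝓕(L), and (†) gives F ∈ 𝓕(L).

Suppose w inserts a. Write F = F′ ∪ {π₁a,…,π_r a}, where tp(F′) ⊆ T and the π_j are automorphisms. By induction,

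  F′ ∪ π₁B ∪ … ∪ π_r B ∈ 𝓕(L).

Each π_j μ is a move, and its source lies in L by invariance. Apply (†) to these moves in turn. None of them removes a fact from the support, so F ∈ 𝓕(L). ∎

**Proof of the upper bounds in Theorem 1.** By Lemma 1 we may treat each U_D separately. If L is invariant, so is 𝓕_k(L).

For a blind DAB, Lemma 3 computes 𝓕_k(L) by saturating a list of types, in time K. For a uniform DAB, a node of G(L) takes K bits and an edge can be tested in time K. So Lemma 4 and Savitch's theorem compute 𝓕_k(L) in space K.

The sets L_i are invariant and increasing, so (1) stabilizes within K rounds. By Lemma 2, the property is reachable exactly when Φ holds for some s₁,…,s_n ∈ L_∞, some F ∈ 𝓕_k(L_∞) and some y. This can be checked in time K. ∎

## D Owned Relations

**Proof of Theorem 2.** Lemma 1 still applies, so fix U. Regard a pair (s,P) as the local state of a case, where P is the multiset of its own facts with the identifier omitted. Rules (O1)–(O3) become skip moves on these states, and B contains only shared facts. The proof of Lemma 2 does not depend on what local states are, so the lemma remains true.

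Shared writes do not depend on P. Hence 𝓕(L) depends only on the set V of first components of L, and we write 𝓕(V). For invariant V, Lemma 3 or Lemma 4 computes 𝓕_k(V).

Let Λ(V) be the set of pairs reachable from (s₀,∅) by moves with B ∈ 𝓕_k(V). Put V₀ = ∅, and let V_{i+1} be the set of first components of Λ(V_i). These sets are invariant and increasing, so they stabilize at some V_∞. By induction, Λ(V_i) ⊆ L_∞. Conversely, Λ(V_∞) contains (s₀,∅) and is closed under (1). Thus L_∞ = Λ(V_∞).

To analyze Λ(V) for invariant V, fix a finite tuple c. The *type over c* of a tuple is the type of its concatenation with c. Let α(s,P) consist of the type of s over c and the multiset of the types over c of the facts in P.

We claim that equality of α is a bisimulation for the moves with B ∈ 𝓕_k(V). Let α(s,P) = α(s̃,P̃), and choose an automorphism π that fixes c and maps s to s̃. Given a move from (s,P), apply π to y and B. The guard γ stays true, and πB ∈ 𝓕_k(V).

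- For shared rules and (O1), the new variable values and any inserted fact are replaced by their images under π.
- For (O2), the same holds for the variables, and g acts on types over c.
- For (O3), P̃ contains a fact with the same type over c as the retrieved one. Choose an automorphism ρ that fixes c and maps the retrieved fact to it, and apply ρ to v and z. Then ξ stays true. New values of non-enumerated sorts are replaced by their images under ρ. New values of enumerated sorts are constants, which π and ρ both fix. So the two new tuples of values are related by ρ.

This proves the claim. The quotient is a counter system, computable by listing types. It has finitely many control states and one counter for each type of owned fact. Its transitions increment a counter, test one for positivity and possibly decrement it, or transfer counter contents along a map. It is therefore a Petri net with transfers, and coverability for such nets is decidable [15]. With c empty, coverability queries compute V_{i+1} from V_i, and hence V_∞.

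To check the property, let c range over the values of x¹,…,xⁿ,y, taking one tuple of each type. Let s_i be the value of xⁱ. Try each set of repository atoms of Φ whose truth makes Φ true at c. Let F be its shared facts, and P_i the facts that it assigns to case i. By Lemma 2, this choice is realized exactly when F ∈ 𝓕_k(V_∞) and, for each i, some (s_i,P) ∈ Λ(V_∞) has P ⊇ P_i. The state s_i and the facts of P_i consist of terms over c, so each is determined by its type over c. The last condition is therefore a coverability query. ∎

## E Lower Bounds

All constructions below fit the block syntax of [1]. A list of rules is a loop around a deferred choice of atomic tasks, and sequential programs use sequence, choice and loop blocks.

When updates are used, we pack several relations into one, with an enumerated tag attribute and `undef` as padding. One update can then rename facts or *discard* them, that is, rewrite them to a constant fact that no guard or property uses.

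**Strings.** We represent strings of length ℓ in two ways.

- For ℓ = m, a string is a tuple of m values of an enumerated sort. No catalog relation is needed.
- For ℓ = 2^m, take id sorts S_m,…,S₀, two functions from each S_j to S_{j−1}, and a function from S₀ to the alphabet. A defined element of S_m represents the string at the leaves of its unfolding. Some catalog instance represents every string.

In both cases, a case can guess a fixed number of strings and run a polynomial-size finite automaton over them synchronously, using only repo-free tasks. In the second representation it keeps an m-bit position counter and follows the functions down to each letter.

**Time bounds.** Take an alternating Turing machine with space ℓ, in which each non-final configuration has a first and a second successor. Acceptance is EXPTIME-hard for ℓ = m and 2EXPTIME-hard for ℓ = 2^m [16].

Use relations A, A₁, A₂ on strings. To *retrieve* a string is to copy it from one fact into the case variables, resetting the other case variables to constants. Each case performs one of the following jobs. Every insertion is a separate task with a repo-free guard.

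1. Guess an accepting final configuration u, and insert A(u).
2. Retrieve v from A, guess u, check that v is the j-th successor of u, and insert A_j(u).
3. Retrieve u from A₁ or A₂, check that u is existential, and insert A(u).
4. Retrieve u from A₁, test A₂(u), check that u is universal, and insert A(u).
5. Retrieve u from A, check that u is initial, and raise a flag.

By induction on runs, A contains only configurations from which the machine accepts. Conversely, take an instance with one representative of each string. By induction on accepting computation trees, every such configuration can be inserted into A. So the flag can be raised exactly when the machine accepts. The DAB lies in DAB(∅), which proves hardness in Theorem 1(a).

**Proof of Corollary 1.** The upper bound follows from Theorem 1(a). For hardness, take ℓ = m above. Only the test A₂(u) violates the hypotheses of [1, Theorem 5].

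Replace the retrieval and the test in job 4 by a parallel block with m+1 branches. The main branch retrieves u from A₁, setting *phase* = 1. It then retrieves u from A₂, setting *phase* = 2. Branch i makes a deferred choice of a letter b. It then passes two tasks, with guards *phase* = 1 ∧ u_i = b and *phase* = 2 ∧ u_i = b. The block can complete exactly when the two retrieved strings are equal.

Now every repository guard is a single atom without case variables, and its rule overwrites all case variables. The property only tests the flag, so it is separated. ∎

**Space bounds with RI.** Take a deterministic machine with a circular tape of 2^ℓ cells, addressed by binary strings of length ℓ. Acceptance is EXPSPACE-hard for ℓ = m and 2EXPSPACE-hard for ℓ = 2^m. Let the content of a cell include the machine state when the head is there. The next content of a cell is then a function δ of three adjacent contents. Use these jobs:

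- Guess an address p, compute its initial content a, and insert Start(p,a).
- Guess consecutive addresses p⁻, p, p⁺. Under the guard Cur(p⁻,a) ∧ Cur(p,b) ∧ Cur(p⁺,c), insert Next(p,δ(a,b,c)).
- Rename Start to Cur and discard all other facts, in one update.
- Rename Next to Cur and discard all other facts, in one update.

Every step preserves the following invariant. The Start facts are correct for time 0, and for some t the Cur facts are correct for time t and the Next facts for time t+1. Conversely, filling in all addresses before each update reproduces the computation. So a Cur fact with an accepting content is reachable exactly when the machine accepts. The DAB lies in DAB(RI).

**Space bound with RU.** Take ℓ = m. Let Cur(p,a,q) mean that the state is q and the cell at offset p from the head holds a. Cases insert the corresponding facts Start(p,a,q) for time 0 under repo-free guards. One update renames Start to Cur and discards everything else.

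For each machine transition (q,a) ↦ (q′,a′,e), with e = ±1, add an update guarded by Cur(0,a,q). It maps Cur(p,b,q) to Cur(p−e,b′,q′), where b′ = a′ if p = 0 and b′ = b otherwise. Adding ±1 modulo 2^m is a nested conditional with O(m) branches.

Again the Cur facts are always correct for one common time, and inserting all Start facts first reproduces the computation. The DAB lies in DAB(RU). This completes Theorem 1(b). ∎

## F Undecidability Results

A *pointer program* has finite control and finitely many registers, which are initially equal. It can copy registers, test them for equality or disequality, and execute r := f(r′). Here f is a finite partial function, and the program blocks where f is undefined. The program is *satisfiable* if it reaches its final state for some f and some initial value. The next lemma is a variant of the classical result of [13].

**Lemma 5.** *From a two-counter machine one can compute a pointer program with the following properties. If the program is satisfiable, the machine halts. If the machine halts, the program reaches its final state from the start of any sufficiently long simple f-path.*

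*Proof.* Represent a counter of value m by registers t and h such that t, f(t), …, f^m(t) = h are pairwise distinct. The zero test is t = h. A decrement checks t ≠ h and sets t := f(t). An increment computes h′ := f(h), walks from t to h inclusive, blocks if it meets h′, and then sets h := h′.

These operations preserve the representation for every f, so every execution is faithful. On a long enough simple path, the simulation of a halting computation never blocks. ∎

Write a configuration of this program as a tuple r, which includes the control state. Let the relation E stand for the graph of f. Initial and final configurations are defined by repo-free guards Init(r) and Final(r). The successor relation is defined by a guard Step(r,r′) over E.

**Proof of Theorem 1(c).** The set X contains one of RI, RU and one of PK, PU. So there are four pairs to treat. In each, the property is ∃r (Cur(r) ∧ Final(r)), and we maintain the following invariant.

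> (I) E is functional, and every r with Cur(r) is reachable by the program over the current E.

In each construction one can also load any finite simple path into E and then follow an execution over it. By Lemma 5, the property is therefore reachable exactly when the machine halts.

*RI and PK.* Let the first attribute of E be its key. Give Cur an extra constant attribute as its key, so that it holds at most one fact. Let ⊥ be a constant tuple whose control value is not a program state. The rules are:

- insert Cur(⊥);
- if Cur(⊥), insert any E(u,v);
- if Init(r), insert Cur(r);
- if Cur(r) ∧ Step(r,r′), insert Cur(r′).

The relation E changes only while Cur holds ⊥. So (I) holds, with the harmless exception of ⊥.

*RI and PU.* Use no keys. Keep the last two rules above, and allow the insertion of a constant fact Raw. Add an unguarded update with parameters u and v. It rewrites Raw to E(u,v), discards the old facts E(u,·), and discards all Cur facts. This keeps E functional and empties Cur whenever E changes, so (I) holds.

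*RU and PK.* Use one tagged relation whose key consists of the tag and one more attribute. That attribute holds the first argument of E′ and E, and is constant for New and Cur. The rules are:

- insert any E′(u,v);
- insert any New(r);
- if New(r) ∧ Init(r), rename E′ to E and New to Cur, and discard all other facts;
- if Cur(r) ∧ New(r′) ∧ Step(r,r′), rename New to Cur and discard the old Cur facts.

The key keeps E′ functional and allows at most one distinct New fact. So the fact promoted to Cur is the one that the guard checked, and (I) holds. Neither update has parameters.

*RU and PU.* Remove the key from the previous construction. Replace the insertion of a fact a by an insertion of Raw, followed by an unguarded update with parameter a. This update rewrites Raw to a and discards the old facts that would clash with a. Under any interleaving, E′ stays functional and there is at most one distinct New fact. So the previous argument applies. ∎

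**Proof of Theorem 3.** In each construction, a case runs the program of Lemma 5 in its own variables. The property says that it reaches the final state.

(i) Let f be a foreign key from a catalog relation to itself.

(ii) Each case inserts Id(**self**), retrieves some v with Id(v), and inserts E(**self**,v) once. It may then run the program over E. The relation E is functional and only grows, so every execution is an execution over the final E. Every finite simple path can be produced.

(iii) The single case builds E as a simple path between two variables *first* and *last*, which are initially equal. To extend the path, it guesses v, walks from *first* to *last* inclusive, and blocks if it meets v. It then inserts E(*last*,v) and sets *last* := v. At some point it stops building and runs the program over E.

None of these constructions uses any of the four features. Finally, suppose that negated repository atoms are allowed. Precede construction (iii) by the atomic rule "if ¬Lock, insert Lock". Only one case can pass it, so the argument for (iii) applies. ∎
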